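# Active information overshoots its equilibrium value on Gaussian random landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz-Pachón and Hössjer conjectured that the active information of a Metropolis-Hastings search, started from the null distribution and run without stopping, typically does not decrease with time. We disprove this when "typically" refers to a Gaussian random specificity function. The states are binary sequences of length $d$ with independent $N(0,d)$ specificities, the null distribution is uniform, and the target consists of a fixed number $k$ of the most specified states. A proposal flips a bounded number of uniformly chosen bits, and a single bit with positive probability. For every fixed tilting parameter $\theta>0$, the active information rises strictly above its equilibrium value, with probability tending to one as $d\to\infty$. The overshoot equals $\exp\{-\frac12(\theta_c-\theta)_+^2d+o(d)\}$, where $\theta_c=\sqrt{2\log 2}$. For $\theta>\theta_c$ it converges in law to an explicit positive random variable. In that case the target probability also converges, in finite-dimensional distributions on an explicit time scale, to a curve with $k$ upward jumps, each followed by a strict decline.

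**Keywords:** active information; exponential tilting; Metropolis-Hastings; overshoot; Poisson-Dirichlet distribution; random energy model

## 1. Introduction

The No Free Lunch Theorems of Wolpert and Macready [1] compare search algorithms by averaging over all objective functions, and find that none of them improves on blind search. Active information (actinfo) was proposed by Dembski and Marks [2] to measure the advantage that a particular search has on a particular problem. If a search with outcome distribution $P$ aims at a target $A$, and blind search has distribution $P_0$, the actinfo is $I^+=\log[P(A)/P_0(A)]$.

Díaz-Pachón and Hössjer [3] studied this quantity for a Metropolis-Hastings chain that starts from $P_0$, and whose equilibrium is $P_0$ exponentially tilted by $\theta f$. Here $f$ is a specificity function and $A$ is a set of highly specified states. They proved that the actinfo $I^+(\theta,t)$ after $t$ steps converges to an equilibrium value $I^+(\theta)$. They also proved that the actinfo is non-decreasing in $t$ if the chain is stopped when it reaches $A$. In their discussion they conjectured that monotonicity typically holds without stopping as well.

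### 1.1. Random landscapes

The word "typically" is not defined in [3]. In the spirit of the No Free Lunch Theorems, we interpret it by drawing $f$ at random, with independent Gaussian values. This is Derrida's random energy model [4], and it is an uncorrelated fitness landscape in the sense of Kauffman and Levin [5].

The single-flip Metropolis chain on this landscape has been studied extensively. Fontes, Isopi, Kohayakawa and Picco [6] found the exponential order of its spectral gap. Mathieu and Picco [7] showed that, for weak tilting, a uniform start gives much faster convergence in total variation than the gap suggests. Černý and Wassmer [8] and Gayrard [9] proved aging results on time scales shorter than that of equilibration; see [10] for recent simulations. These results do not determine whether the probability of the best states lies above or below its equilibrium value. To our knowledge, that question has not been answered.

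### 1.2. The present article

We show that the conjecture fails on this landscape for every fixed $\theta>0$, for targets of fixed size and the local proposals of Section 2. We also give matching lower and upper bounds on the exponential order of the overshoot.

The reason for the failure is that highly specified states differ greatly in how hard they are to reach. The target equilibrates while some competing states are still almost unvisited. It then holds part of the probability mass that eventually belongs to those competitors.

Several tools are borrowed. The measure $\min(e^{\theta f},1)$, its Poincaré inequality, and the observation that conductances do not depend on the heights of isolated peaks are from [8]. Reducing an eigenvalue problem to a few metastable states follows Bovier, Eckhoff, Gayrard and Klein [11]. The comparison of clusters in the cube with branching processes goes back to [12], and the link between strongly disordered walks and percolation to [13]. The main new step is to identify the excess actinfo with a chi-square divergence, with an error small enough to determine its sign.

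Section 2 defines the model and Section 3 states the results. Examples are given in Section 4, a discussion in Section 5, and the proofs in Section 6.

## 2. Specificity, target and search algorithm

Let $\Omega=\{0,1\}^d$, let $P_0$ be uniform, and let the values $f(x)$, $x\in\Omega$, be independent $N(0,d)$ variables. List the states as $x_1,x_2,\ldots$ in decreasing order of specificity. For a fixed integer $k\ge1$, the target is
$$
A=\{x;\ f(x)\ge f(x_k)\}=\{x_1,\ldots,x_k\}.
$$

Fix $R\ge1$ and a probability vector $(p_1,\ldots,p_R)$ with $p_1,p_R>0$. The proposal distribution is
$$
q(x,y)=p_j\Big/\binom dj\quad\text{if $x$ and $y$ have Hamming distance } j\in\{1,\ldots,R\},
$$
and $q(x,y)=0$ otherwise. The usual single-flip proposal has $R=1$.

Fix $\theta>0$, and put $w=e^{\theta f}$, $Z=\sum_xw(x)$ and $P_\theta=w/Z$. The Metropolis-Hastings kernel $\Pi$ has off-diagonal entries $q(x,y)\min[1,w(y)/w(x)]$. With $P_{\theta t}=P_0\Pi^t$, the two actinfos of [3] are
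$$
I^+(\theta,t)=\log\frac{P_{\theta t}(A)}{P_0(A)},\qquad I^+(\theta)=\log\frac{P_\theta(A)}{P_0(A)}.
$$
Define the *overshoot* as
$$
\Delta_d=\sup_{t\ge0}I^+(\theta,t)-I^+(\theta).
$$
If the actinfo is non-decreasing in $t$, then $\Delta_d=0$.

All these quantities are functions of $f$. Limits in probability and in law refer to the randomness of $f$ as $d\to\infty$, and "whp" means with probability tending to one. Put
$$
\theta_c=\sqrt{2\log2},\qquad \kappa=\tfrac12\max(\theta_c-\theta,0)^2<\log 2.
$$

Two classical equilibrium facts will be used [14, Chapter 9]. First,
$$
d^{-1}\log Z\to\theta\theta_c+\kappa\quad\text{in probability.}\tag{1}
$$
Second, for $\theta>\theta_c$,
$$
(P_\theta(x_i))_{i\ge1}\to(\xi_i)_{i\ge1}\ \text{ in law in }\ell^1,\qquad \xi_i=\frac{\Gamma_i^{-\theta/\theta_c}}{\sum_j\Gamma_j^{-\theta/\theta_c}},\tag{2}
$$
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process on $(0,\infty)$. The limit has the Poisson-Dirichlet distribution with parameters $(\theta_c/\theta,0)$.

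## 3. Active information in non-equilibrium

The model of Section 2 is assumed in all three propositions below. Let $r=\binom dR$, let $\Phi$ be the standard normal distribution function, and put $\ell_\lambda=\sqrt d\,\Phi^{-1}(1-\lambda/r)$. The relevant time scale is
$$
t(v)=\left\lfloor\exp\{\theta\theta_cd-\theta\ell_{\lambda(v)}\}\right\rfloor,\qquad\lambda(v)=-\frac{\log(1-v)}{v},\qquad0<v<1.\tag{3}
$$
Here $\lambda(v)>1$ is the offspring mean for which a Poisson branching process survives with probability $v$.

### 3.1. Excess actinfo and distance from equilibrium

Let $\chi^2(P\Vert Q)=\sum_x[P(x)-Q(x)]^2/Q(x)$.

**Proposition 1.** *Fix $\theta>0$ and $v\in(0,1)$. Then*
$$
d^{-1}\log\chi^2(P_{\theta,t(v)}\Vert P_\theta)\to-\kappa\quad\text{in probability.}\tag{4}
$$
*Moreover, with probability at least $v^k-o(1)$,*
$$
e^{I^+(\theta,2t)-I^+(\theta)}=1+(1+o(1))\,\chi^2(P_{\theta t}\Vert P_\theta)+O(\zeta)\tag{5}
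$$
*uniformly in $t\ge t(v)$, where $\zeta=e^{-(2\log2-\kappa)d+o(d)}$.*

Since $\kappa<\log2$, the error in (5) is negligible at $t=t(v)$. The remaining distance from equilibrium therefore appears as a surplus of actinfo.

### 3.2. The size of the overshoot

**Proposition 2.** *For every fixed $\theta>0$, whp $\Delta_d>0$, so that $I^+(\theta,t)$ is not a non-decreasing function of $t$. Moreover,*
$$
d^{-1}\log\Delta_d\to-\kappa\quad\text{in probability.}
$$

### 3.3. Strong tilting

Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, and independent of $(\xi_i)$. Put
$$
G(v)=\sum_{i\ge1}\xi_i1_{\{U_i\le v\}},\qquad G_k(v)=\sum_{i\le k}\xi_i1_{\{U_i\le v\}}.
$$

**Proposition 3.** *Fix $\theta>\theta_c$. In the sense of finite-dimensional distributions,*
$$
\big(P_{\theta,t(v)}(A)\big)_{0<v<1}\to\big(G_k(v)/G(v)\big)_{0<v<1}.\tag{6}
$$
*The overshoot, which is a supremum over all times, converges in law to*
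$$
\Delta=\max_{i\le k}\log\frac{G_k(U_i)}{G(U_i)\,G_k(1)},\tag{7}
$$
*and $\Delta>0$ almost surely.*

**Remark 1.** The limit curve in (6) is zero at first, and it jumps upward at $U_1,\ldots,U_k$. It decreases strictly between these jumps and after the last one, since the remaining $U_i$ are dense. A target with $k$ states thus produces $k$ separate rises and falls of the actinfo, none of which vanishes in the limit.

## 4. Examples

**Example 1** (Search for the optimum). Let $k=1$ and $\theta>\theta_c$. Then $\Delta=-\log G(U_1)$, so $G(U_1)$ is the limiting ratio of the equilibrium success probability to the best success probability over time. Conditioning on $U_1$ and $(\xi_i)$ gives
$$
E[(G(U_1)-U_1)^2]\le E\sum_i\xi_i^2=1-\theta_c/\theta,
$$
where the equality is a standard Poisson-Dirichlet identity [15]. Hence, as $\theta\downarrow\theta_c$, the law of $\Delta$ tends to the exponential distribution with mean one. In this limit, waiting for equilibrium loses on average half of the attainable success probability. In contrast, $\Delta_d\to0$ for every $\theta<\theta_c$, so the transition at $\theta_c$ is discontinuous.

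**Example 2** (Molecular machines). Overshoot also occurs for the non-random specificity function of [3, Example 4]. Let $A=\{\mathbf 1\}$, where $\mathbf 1=(1,\ldots,1)$. Put $f(\mathbf 1)=1$ and $f(x)=-|x|/d$ otherwise, where $|x|$ is the number of ones. Use single flips and the Metropolis acceptance rule of Section 2. By reversibility,
$$
e^{I^+(\theta,t)}=E\big[e^{\theta(1-f(X_t))}\mid X_0=\mathbf 1\big].
$$
At $t=\lfloor\sqrt d\rfloor$, the conditional probability that $X_t=\mathbf 1$ is at most $(1-e^{-2\theta})^t+t/d\to0$. Otherwise $f(X_t)=-1+O(d^{-1/2})$. Thus $I^+(\theta,t)\to2\theta$. On the other hand $2^{-d}Z\to e^{-\theta/2}$, so that $I^+(\theta)\to3\theta/2$.

## 5. Discussion

The monotonicity that [3] establishes for stopped searches cannot be extended to unstopped ones, even if it is only required for most Gaussian specificity functions. What remains, in the model of Section 2, is that $I^+(\theta)$ bounds the actinfo at all times up to an exponentially small error when $\theta<\theta_c$. For $\theta>\theta_c$ the error is of order one. This is small compared with $I^+(\theta)$, which is of order $d$, but it changes the success probability by a non-vanishing factor.

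The work can be extended in several ways. First, at $\theta=\theta_c$ we have only shown that $\Delta_d=e^{o(d)}$, and not whether it tends to zero. Second, targets whose size grows with $d$ are not covered. Third, the proofs use independence of the values of $f$, so correlated landscapes would need other arguments.

## 6. Proofs

Write $\pi=P_\theta$, $P_t=P_{\theta t}$ and $u_t=P_t/\pi$. Reversibility gives $u_t=\Pi^tu_0$, and
$$
e^{I^+(\theta,t)-I^+(\theta)}=\sum_{i\le k}\frac{\pi(x_i)}{\pi(A)}\,u_t(x_i).\tag{8}
$$
Ranks such as $i$ are fixed as $d\to\infty$. All estimates hold whp, with error terms that are uniform in time and in the eigenfunctions considered. We write $\nu(\psi)=\sum_x\nu(x)\psi(x)$, and $[\psi]$ for the diagonal matrix with entries $\psi(x)$.

**Preliminaries.** Gaussian tail estimates give $\theta_cd-\log d\le f(x_i)\le\theta_cd$ and $\min f\ge-2d$. Put
$$
M=\exp(d^{4/5}),\qquad H=\exp(\theta\theta_cd-d^{9/10}),\qquad D=\{x;\ w(x)>H\}.
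$$
Both $|D|$ and the number of states with $e^{-\theta}H<w\le H$ are binomial, with means $\exp\{(\theta_c/\theta+o(1))d^{9/10}\}$. Together with (1), this gives
$$
|D|=e^{o(d)},\qquad w(x_i)/H=e^{o(d)},\qquad Z/H=e^{\kappa d+o(d)}.\tag{9}
$$

If $\theta\ge\theta_c$, then $Z\le e^{(\theta-\theta_c)f(x_1)}\sum_xe^{\theta_cf(x)}$, and the last sum has mean $e^{\theta_c^2d}$. Markov's inequality gives $Z\le de^{\theta\theta_cd}$, so
$$
\pi(x_i)\ge d^{-1-\theta}\qquad(\theta\ge\theta_c).\tag{10}
$$
For every $\theta>0$,
$$
w(x_i)\pi(D^c)\ge M^3H.\tag{11}
$$
For $\theta<\theta_c$ this holds because $\pi(D)\to0$ by (9). For $\theta\ge\theta_c$, write the left side as $\pi(x_i)w(D^c)$, and use (10) and the count of states with $e^{-\theta}H<w\le H$.

Introduce the conductances $c(x,y)=q(x,y)\min[w(x),w(y)]$, the matrix $L=[w](I-\Pi)$, and the form
$$
\mathcal E(\psi)=\psi^TL\psi=\sum_{\{x,y\}}c(x,y)[\psi(x)-\psi(y)]^2.
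$$
Let $m=\min(w,1)$ and $\bar\psi=m(\psi)/m(\Omega)$, and note that $m(\Omega)\ge2^d/3$. For $R=1$, part (a) of the next lemma is a weak form of [8, Proposition 3.1], and its proof uses the same idea.

**Lemma 1.** *The following hold whp.*

*(a) $m((\psi-\bar\psi)^2)\le M\mathcal E(\psi)$ for all $\psi$.*

*(b) There is a symmetric matrix $g$, determined by $c$ and $m$, such that $gm=0$, $\psi=\bar\psi+gL\psi$ for all $\psi$, and $\sum_y|g(x,y)|m(y)\le M$ for all $x$.*

*(c) With $t_1=\lceil8\theta d/\log d\rceil$, the distribution $\mu=P_{t_1}$ satisfies $\mu\le e^{o(d)}2^{-d}m$.*

*(d) All eigenvalues of $\Pi$ are at least $-1+d^{-3}$.*

*Proof.* Call $x$ low if $w(x)<\delta=\exp(-\theta d^{3/4})$. This has probability at most $e^{-\sqrt d/2}$. The probability that some Hamming ball of radius $R+4$ contains at least $2\sqrt d$ low states is at most $2^d(d^{O(1)}e^{-\sqrt d/2})^{2\sqrt d}\to0$. Assume that there is no such ball.

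(a) Let $\sigma x=x$ if $x$ is not low. Otherwise let $\sigma x$ be a non-low state at distance one from $x$. If $x,y$ are at distance one, then $\sigma x,\sigma y$ are at distance at most three. For each coordinate in which $\sigma x$ and $\sigma y$ agree, join them by flipping that coordinate, following a geodesic, and flipping it back. This gives at least $d-3$ paths with disjoint interiors, so one of them has no low state.

The chosen path has at most five edges, each of conductance at least $p_1\delta/d$. Each edge is used by at most $d^{O(1)}$ pairs $x,y$. The usual Poincaré inequality on the cube, applied to $\psi\circ\sigma$, therefore gives a constant $a$ such that
$$
\sum_x[\psi(\sigma x)-a]^2\le d^{O(1)}\delta^{-1}\mathcal E(\psi).
$$
For low $x$ we have $c(x,\sigma x)=p_1m(x)/d$, so $\sum_xm(x)[\psi(x)-\psi(\sigma x)]^2\le(d/p_1)\mathcal E(\psi)$. This proves (a) with the smaller constant $\Lambda=d^{O(1)}/\delta$ in place of $M$.

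(b) The Markov semigroup $Q_s=\exp(-s[m]^{-1}L)$ is reversible with respect to $m$, and has spectral gap at least $1/\Lambda$. Put
$$
g(x,y)=\int_0^\infty\left(\frac{Q_s(x,y)}{m(y)}-\frac1{m(\Omega)}\right)ds.
$$
This matrix is symmetric and $gm=0$. Integrating $dQ_s\psi/ds$ gives $\psi-\bar\psi=gL\psi$. Finally,
$$
\sum_y|g(x,y)|m(y)\le\int_0^\infty\min\left\{2,\sqrt{m(\Omega)/m(x)}\,e^{-s/\Lambda}\right\}ds=O(d\Lambda)\le M.
$$

(c) Let $\psi=1/w$. Given a proposal from $x$ to $y$, the expected value of $\psi$ after the step is at most $2/\max[w(x),w(y)]$. A low state is proposed with probability at most $2/\sqrt d$. Hence $\Pi\psi\le4d^{-1/2}\psi+2/\delta$. Since $\psi\le e^{2\theta d}$, iteration gives $\Pi^{t_1}\psi\le5/\delta$. By reversibility,
$$
\mu=2^{-d}w\,\Pi^{t_1}\psi\le5\delta^{-1}2^{-d}w.
$$
Symmetry of $q$ gives $\max P_{t+1}\le2\max P_t$, so also $\mu\le2^{t_1-d}$. These two bounds prove (c).

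(d) Except with probability $2^d(O(d^{-1/2}))^d$, every $x$ is at distance one from a state whose weight differs from $w(x)$ by a factor of at least two. Let $y$ be the heavier of these two states. Then $\Pi(x,y)$ and $\Pi(y,y)$ are at least $p_1/(2d)$. So the rows $\Pi(x,\cdot)$ and $\Pi^2(x,\cdot)$ have $\ell^1$ distance at most $2-2(p_1/2d)^2$. An eigenvalue $-s<0$ thus satisfies $2s^2\le s+s^2\le2-2(p_1/2d)^2$. ∎

By (b), $\mathcal E(g(x,\cdot))=g(x,x)$. The Cauchy-Schwarz inequality for $\mathcal E$ then gives
$$
g(x,x)=\max_{\psi\text{ non-constant}}\frac{[\psi(x)-\bar\psi]^2}{\mathcal E(\psi)}.\tag{12}
$$
In particular,
$$
g(x,x)\ge\frac1{2\mathcal E(1_C)}\qquad\text{if }x\in C\text{ and }|C|\le d.\tag{13}
$$

Let $|g|$ be the entrywise absolute value of $g$, and put
$$
\hat g=\sum_{j\ge0}\left(\frac{|g|[m]}{2M}\right)^j|g|.
$$
This matrix is symmetric, is determined by $c$ and $m$, and satisfies $\sum_y\hat g(x,y)m(y)\le2M$.

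**Lemma 2.** *Whp, $\mathcal E(1_{\{x_i\}})\le M$ and*
$$
\sum_{y\notin D}\hat g(x_i,y)w(y)\le e^{o(d)}2^{-d}Z,\qquad\sum_{y\in D\setminus\{x_i\}}\hat g(x_i,y)\le e^{o(d)}2^{-d}.
$$

*Proof.* Let $V=\{f>\ell_{1/r}\}$, a random set of density $r^{-2}$. Let $J$ consist of the states of $V$ with no other state of $V$ within distance $R$. Then $E|V\setminus J|=o(E|V|)$, and given $V$, the state $x_i$ is uniform on $V$. So whp $x_i\in J$ and $|J|\ge2^d/(2r^2)$. The first claim follows because $\ell_{1/r}=O(\sqrt{d\log d})$.

Condition on $J$, on $f$ outside $J$, and on the unordered values of $f$ on $J$. The arrangement of these values is then uniform. It affects neither $c$ nor $m$, so $\hat g$ is fixed.

Let $h\ge0$ be a function and put $T=\sum_yh(w(y))$. On the event $x_i\in J$, the conditional mean of $\sum_{y\ne x_i}\hat g(x_i,y)h(w(y))$ is at most
$$
\sum_{y\notin J}\frac{h(w(y))}{|J|}\sum_{x\in J}\hat g(x,y)+\frac{T}{|J|(|J|-1)}\sum_{x,y\in J}\hat g(x,y)\le\frac{4MT}{|J|-1},
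$$
because $m=1$ on $J$. Apply Markov's inequality with $h(s)=s$ and with $h(s)=1_{\{s>H\}}$. ∎

Put $\gamma_0=1/(4MH)$. Call $\phi$ a *slow eigenfunction* if $\pi(\phi^2)=1$ and $\Pi\phi=(1-\gamma)\phi$ with $0<\gamma\le\gamma_0$.

**Lemma 3.** *Whp there is a number $\tau_i=(1+o(1))w(x_i)g(x_i,x_i)$ such that every slow eigenfunction satisfies*
$$
(1-\gamma\tau_i)\phi(x_i)=(1+o(1))P_0(\phi)+O(\eta),\qquad\eta=2^{-d}e^{\kappa d/2+o(d)}.\tag{14}
$$
*If $\theta<\theta_c$, then also $P_0(\phi)^2\le e^{-\kappa d+o(d)}$.*

*Proof.* Let $w'=w1_{D^c}$, so that $w'\le Hm$. For $0\le\gamma\le\gamma_0$ we have $\gamma w'\le m/(4M)$. Hence the symmetric matrix
$$
g_\gamma=\sum_{j\ge0}(\gamma g[w'])^jg
$$
is well defined, and $|g_\gamma|\le\hat g$. Lemma 1(b) gives $\phi=\bar\phi+\gamma g[w]\phi$. Splitting $w=w'+w1_D$ and solving for $\phi$, we obtain
$$
\phi(x)=\bar\phi\,\big(1+\gamma(g_\gamma w')(x)\big)+\gamma\sum_{z\in D}g_\gamma(x,z)w(z)\phi(z).\tag{15}
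$$

By (9), $\gamma_02^{-d}Z=e^{-(\log2-\kappa)d+o(d)}$ is exponentially small. On $D$ we have $\gamma w\le e^{o(d)}$ and $|\phi|\le\sqrt{Z/H}$. Evaluating (15) at $x_i$ and using Lemma 2 therefore gives
$$
(1-F(\gamma))\phi(x_i)=(1+o(1))\bar\phi+O(\eta),\qquad F(\gamma)=\gamma w(x_i)g_\gamma(x_i,x_i).\tag{16}
$$
By Lemma 1(c), $\sum_x\mu(x)\hat g(x,z)\le e^{o(d)}2^{-d}$ for every $z$. Average (15) with respect to $\mu$, and use $\mu(\phi)=(1-\gamma)^{t_1}P_0(\phi)$, to get
$$
P_0(\phi)=(1+o(1))\bar\phi+O(\eta).\tag{17}
$$

Next differentiate the series for $F$. Since $(j+1)2^{1-j}\le2$ for $j\ge1$, and $|g(x_i,y)|\le M$ for all $y$,
$$
\left|\frac{F'(\gamma)}{w(x_i)}-g(x_i,x_i)\right|\le2\gamma_0M\sum_y\hat g(x_i,y)w'(y).
$$
The right side is exponentially small, whereas $g(x_i,x_i)\ge1/(2M)$ by (13) and Lemma 2. Thus $F'=(1+o(1))w(x_i)g(x_i,x_i)$ uniformly on $[0,\gamma_0]$.

Since $F(0)=0$ and $F(\gamma_0)\to\infty$, the equation $F=1$ has a unique root in this interval. Define $1/\tau_i$ to be that root. The mean value theorem gives the stated size of $\tau_i$, and also
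$$
1-F(\gamma)=(1+o(1))(1-\gamma\tau_i).
$$
Now (14) follows from (16) and (17).

For the last claim, multiply (15) by $w'(x)$ and sum over $x$. Use $w(\phi)=0$, the symmetry of $g_\gamma$, and $|\gamma g_\gamma w'|\le1/2$. This yields
$$
\tfrac12|\bar\phi|\,w(D^c)\le\tfrac32\sum_{z\in D}w(z)|\phi(z)|\le\tfrac32Z\sqrt{\pi(D)}.
$$
For $\theta<\theta_c$ we have $\pi(D)=e^{-\kappa d+o(d)}$, so (17) completes the proof. ∎

Fix an orthonormal eigenbasis $(\phi_l)$ of $\Pi$ in $L^2(\pi)$, with eigenvalues $1-\gamma_l$, and define
$$
\chi_t=\sum_{l:\ 0<\gamma_l\le\gamma_0}(1-\gamma_l)^tP_0(\phi_l)^2.
$$
This is non-negative and non-increasing in $t$. The sum has at most $|D|$ terms, by the min-max principle. Indeed, Lemma 1(a) gives $w(\psi^2)\le HM\mathcal E(\psi)$ whenever $\psi$ vanishes on $D$ and $\bar\psi=0$, and such functions form a subspace of codimension at most $|D|+1$.

Put $t_0=\lceil d^2/\gamma_0\rceil$. Then $t_0=o(\tau_i)$ and $t_0=o(t(v))$. For $t\ge t_0$, Lemma 1(d) gives $|1-\gamma_l|^t\le e^{-d^2}$ whenever $\gamma_l>\gamma_0$. The quantities $|\phi_l|$, $u_t$ and $\tau_i$ are all at most $e^{O(d)}$. These eigenfunctions therefore contribute only $O(\zeta)$ to the expansions below. In particular,
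$$
\chi^2(P_t\Vert\pi)=\chi_{2t}+O(\zeta)\qquad(t\ge t_0).\tag{18}
$$

**Lemma 4.** *For fixed $i$ and $j$, the following hold whp.*

*(a) If $t\ge d^6\tau_i$, then $u_t(x_i)=1+(1+o(1))\chi_t+O(\zeta)$.*

*(b) If $\tau_i\le s\le d^{-2-\theta}\tau_j$, then $\max_{t\le s}u_t(x_j)=o(1)$.*

*(c) If $\theta<\theta_c$, then $\chi_{t_0}$ and $\sup_tu_t(x_i)-1$ are at most $e^{-\kappa d+o(d)}$.*

*Proof.* We first show that
$$
\max_{t\le t_0}u_t(x_i)=o(1).\tag{19}
$$
Write $x=x_i$, $n=2t_0$ and $h=\sum_{s<n}\Pi^s1_{\{x\}}$. By Lemma 2, the probability of leaving $x$ in one step is at most $M/w(x)$. Reversibility gives
$$
\|Lh\|_1=2w(x)[1-\Pi^n(x,x)]\le2nM,\qquad w'(h)=w(x)\sum_{s<n}\Pi^s(x,D^c)\le n^2M.
$$

The probability measures $\mu$ and $\nu=w'/w(D^c)$ are both at most $Hm/w(D^c)$. For $\mu$ this follows from Lemma 1(c), (9) and $\kappa<\log2$. Since $h=\bar h+gLh$, Lemma 1(b) gives
$$
\mu(h)\le\nu(h)+\frac{2HM\|Lh\|_1}{w(D^c)}\le\frac{2n^2M}{w(D^c)}.
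$$

A chain at $x$ stays there for $2t_0$ steps with probability at least $1/2$. So $\mu(h)=\sum_{s<n}P_{t_1+s}(x)\ge t_0P_t(x)/2$ for each $t\le t_0$. By (11),
$$
u_t(x)\le\frac{16t_0M}{w(x)\pi(D^c)}=O(d^2/M),
$$
which proves (19).

For $t\ge t_0$, use the expansion $u_t-1=\sum_{\gamma_l>0}(1-\gamma_l)^tP_0(\phi_l)\phi_l$. It gives
$$
\tau_i[u_{t+1}(x_i)-u_t(x_i)]+u_t(x_i)-1=\sum_{\gamma_l>0}(1-\gamma_l)^tP_0(\phi_l)(1-\gamma_l\tau_i)\phi_l(x_i).
$$
By (14), each slow term on the right is the corresponding term of $\chi_t$, up to a factor $1+o(1)$ and an error $O(\eta(1-\gamma_l)^t|P_0(\phi_l)|)$. Bound the error by means of $\eta|a|\le a^2/d+d\eta^2$. Since $d|D|\eta^2$ is of the form $\zeta$, we obtain
$$
u_{t+1}(x_i)=\left(1-\frac1{\tau_i}\right)u_t(x_i)+\frac{1+(1+o(1))\chi_t+O(\zeta)}{\tau_i}\qquad(t\ge t_0).\tag{20}
$$

(a) Iterate (20) over the last $b=\lceil d^2\tau_i\rceil$ steps before $t$. The initial value receives weight at most $e^{-d^2}$. It remains to check that $\chi_{t-b}\le(1+o(1))\chi_t+O(\zeta)$. Terms with $\gamma_l\le2d^2/t$ change by a factor $1+O(d^{-2})$ over $b$ steps. For the other terms, $(1-\gamma_l)^{t-b}\le e^{-d^2}$.

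(c) The bound on $\chi_{t_0}$ follows from Lemma 3 and $|D|=e^{o(d)}$. By (19), (20) and induction, $u_t(x_i)\le1+2\chi_{t_0}+O(\zeta)$ for all $t$.

(b) Put $\Sigma=\sum_{t_0\le t<s}(1+\chi_t)$. Equations (19) and (20) for $x_j$ give
$$
\max_{t\le s}u_t(x_j)\le o(1)+2\Sigma/\tau_j.
$$
If $\theta<\theta_c$, then $\Sigma\le2s$ by (c). If $\theta\ge\theta_c$, sum (20) for $x_i$ and use (10) to get
$$
\Sigma/2\le\tau_iu_s(x_i)+\sum_{t<s}u_t(x_i)\le2s/\pi(x_i)\le2sd^{1+\theta}.
$$
In both cases $\Sigma/\tau_j\to0$. ∎

**Lemma 5.** *For finitely many ranks $i$ and values $v\in(0,1)$, the indicators $1_{\{\tau_i\le t(v)\}}$ converge jointly in law to $1_{\{U_i\le v\}}$, and they are asymptotically independent of the ordered values of $f$. For each fixed $K$, whp $\tau_i\notin[d^{-K}t(v),d^Kt(v)]$.*

*Proof.* For fixed $\lambda\ge1$ let $V_\lambda=\{f>\ell_\lambda\}$, a random set of density $\lambda/r$. Put $W_\lambda=e^{\theta\ell_\lambda}$, so that $1\le W_\lambda\le M$. Clusters of $V_\lambda$ are formed by joining states within distance $R$. For $\lambda>1$, a state $x\in V_1$ is called

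- *$\lambda$-closed* if its cluster in $V_\lambda$ has at most $d$ states;
- *$\lambda$-open* if at least $M^2$ states can be reached from $x$ within $V_\lambda$, in at most $d$ steps that each flip exactly $R$ bits.

No state is both.

If $x$ is $\lambda$-closed, (13) applied to its cluster gives $g(x,x)\ge1/(2dW_\lambda)$. Suppose instead that $x$ is $\lambda$-open, and let $\psi$ be any function. By Lemma 1(a), one of the reachable states $y$ has $[\psi(y)-\bar\psi]^2\le\mathcal E(\psi)/M$. The path to $y$ gives $[\psi(x)-\psi(y)]^2\le dr\,\mathcal E(\psi)/(p_RW_\lambda)$. So $g(x,x)\le d^{O(1)}/W_\lambda$ by (12).

We claim that, for $\lambda=\lambda(v)$, the proportions of open and closed states in $V_1$ converge in probability to $v$ and $1-v$.

The cluster of a given state is dominated by a branching process with offspring distribution $\mathrm{Bin}((1+o(1))r,\lambda/r)$. For fixed $N$, the event that the cluster has at most $N$ states depends on a ball of bounded radius. The number of such states in $V_1$ thus has variance at most $2^dd^{O(1)}$. Chebyshev's inequality, followed by $N\to\infty$, shows that the closed proportion is at least $1-v-o(1)$ in probability. The claim will follow once we show that a given state of $V_1$ is open with probability at least $v-o(1)$.

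To this end, grow a tree from $x$, and initially assign all $d$ coordinates to $x$. A tree state $y$ with coordinate set $B$ examines the states obtained from $y$ by flipping $R$ coordinates in $B$. It keeps as children those that lie in $V_\lambda$, up to a maximum of $N$. Each child is assigned $B$ minus all coordinates used by any of these children.

Everything subsequently examined below a child lies in the subcube through that child spanned by its assigned coordinates. These subcubes are disjoint, and they contain no previously examined state except the children themselves. Hence no state is examined twice.

During the first $\lfloor d^{9/10}\rfloor$ generations, $|B|=(1-o(1))d$. For any $\lambda'\in(1,\lambda)$ and large $d$, the tree therefore dominates a branching process with offspring $\min[N,\mathrm{Poisson}(\lambda')]$. For large $N$ this process is supercritical, and it grows exponentially on survival. So generation $\lfloor d^{9/10}\rfloor$ has at least $M^2$ members with probability tending to its survival probability. The latter tends to $v$ as $N\to\infty$ and $\lambda'\uparrow\lambda$. This proves the claim.

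Condition on $V_1$, on $f$ outside $V_1$, and on the unordered values of $f$ on $V_1$. This fixes all ordered values of $f$, as well as the sets of open and closed states. The states $x_1,x_2,\ldots$ are then a uniform sample without replacement from $V_1$. Since the open sets increase with $\lambda$, the first assertion of the lemma holds for the indicators that $x_i$ is $\lambda(v)$-open.

Finally, for fixed $\lambda'<\lambda$,
$$
\ell_{\lambda'}-\ell_\lambda\sim\sqrt{d/(2\log r)}\,\log(\lambda/\lambda'),
$$
so $W_{\lambda'}/W_\lambda$ exceeds every power of $d$. Let $v'<v<v''$. By Lemma 3 and the bounds on $g(x,x)$, we have $\tau_i<d^{-K}t(v)$ if $x_i$ is $\lambda(v')$-open, and $\tau_i>d^Kt(v)$ if $x_i$ is $\lambda(v'')$-closed. The probability that neither occurs tends to $v''-v'$. Letting $v',v''\to v$ proves both assertions. ∎

**Proof of Proposition 1.** Put $s=t(v)$ and fix $n$. By Lemma 5, with probability $1-v^n-(1-v)^n-o(1)$ there are $i,j\le n$ such that $d^6\tau_i\le s\le d^{-2-\theta}\tau_j$. On this event, Lemma 4(b) and (9) give
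$$
\chi^2(P_s\Vert\pi)\ge\pi(x_j)[1-u_s(x_j)]^2=e^{-\kappa d+o(d)}.
$$
For the upper bound, (18) gives $\chi^2(P_s\Vert\pi)\le\chi_s+O(\zeta)$. If $\theta<\theta_c$, apply Lemma 4(c). If $\theta\ge\theta_c$, Lemma 4(a) and (10) give $\chi_s\le2u_s(x_i)\le2d^{1+\theta}$. Letting $n\to\infty$ proves (4).

By Lemma 5, with probability $v^k-o(1)$ we have $d^6\tau_i\le s$ for all $i\le k$. Then (5) follows from (8), (18), and Lemma 4(a) applied at time $2t$. ∎

**Proof of Proposition 2.** Take $t=t(v)$ in (5). By (4) and $2\log2-\kappa>\kappa$, we have $\Delta_d\ge e^{-\kappa d+o(d)}>0$ with probability at least $v^k-o(1)$. Let $v\uparrow1$.

For $\theta<\theta_c$, the matching upper bound follows from (8) and Lemma 4(c). For $\theta\ge\theta_c$ we have $\kappa=0$, and it follows from $\Delta_d\le-\log\pi(A)\le d\log2$. ∎

**Proof of Proposition 3.** For $n>k$ let $S(v)=\{x_i;\ i\le n,\ \tau_i\le t(v)\}$. All limits below are taken as $d\to\infty$ and then $n\to\infty$. By (2) and Lemma 5,
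$$
\big(\pi(S(v)),\ \pi(S(v)\cap A),\ \pi(A)\big)\to\big(G(v),\ G_k(v),\ G_k(1)\big)\tag{21}
$$
in law, jointly for finitely many $v$. Note that $G(v)>0$ almost surely.

When $S(v)$ is non-empty, Lemmas 4 and 5 give, for $i\le n$,
$$
\begin{aligned}
u_t(x_i)&=(1+o(1))(1+\chi_t)&&\text{if }x_i\in S(v)\text{ and }t\ge t(v),\\
u_t(x_i)&=o(1)&&\text{if }x_i\notin S(v)\text{ and }t\le t(v).
\end{aligned}\tag{22}
$$
Take $t=t(v)$. Since $P_t(S(v))\le1$, we get $1+\chi_t\le(1+o(1))/\pi(S(v))$. For $B=\{x_i;\ i>n\}$, the Cauchy-Schwarz inequality and (18) give
$$
P_t(B)^2\le\pi(B)[1+\chi_t+o(1)]\to0
$$
in probability. Hence $P_t(S(v))\to1$, that is,
$$
(1+\chi_{t(v)})\,\pi(S(v))\to1\quad\text{in probability.}\tag{23}
$$
Equations (21)-(23) prove (6), jointly with the convergence of $\pi(A)$.

Let $Y=\sup_vG_k(v)/G(v)=\max_{i\le k}G_k(U_i)/G(U_i)$. We show that $\sup_tP_t(A)\to Y$ in law, jointly with $\pi(A)$. Use the grid $1/N,\ldots,(N-1)/N$. By (6) and right continuity, the maximum over the grid gives the required lower bound as $N\to\infty$.

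For the upper bound, assume that $t(1/N)<\tau_i\le t(1-1/N)$ for all $i\le k$. This event has limiting probability $(1-2/N)^k$. By (22), $P_t(A)=o(1)$ for $t\le t(1/N)$. The remaining times lie either in an interval $[t(v),t(v')]$ between consecutive grid points, or in $[t(v),\infty)$ with $v=1-1/N$.

Suppose the interval contains none of $\tau_1,\ldots,\tau_k$. Then (22) and the monotonicity of $\chi_t$ give, throughout the interval,
$$
P_t(A)\le(1+o(1))(1+\chi_{t(v)})\,\pi(S(v)\cap A)+o(1).
$$
The right side converges to $G_k(v)/G(v)\le Y$.

For the at most $k$ other intervals, use instead
$$
P_t(A)\le1-P_t(S(v)\setminus A)\le1-(1-o(1))(1+\chi_{t(v')})\,\pi(S(v)\setminus A).
$$
The right side converges to
$$
\frac{G_k(v')}{G(v')}+\frac{(G-G_k)(v')-(G-G_k)(v)}{G(v')},
$$
where $(v,v']$ contains one of $U_1,\ldots,U_k$. The first term is at most $Y$. The second tends to zero almost surely as $N\to\infty$, because $G-G_k$ is almost surely continuous at $U_1,\ldots,U_k$.

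All these limits hold jointly, so $\Delta_d\to\log[Y/G_k(1)]$ in law, which is (7). At $v=\max_{i\le k}U_i$ we have $G_k(v)=G_k(1)$ and, almost surely, $G(v)<1$. Hence $\Delta>0$ almost surely. ∎
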